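\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate,tikz}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\sopt}{s_{\mathrm{opt}}}
\newcommand{\tmin}{\theta_{\min}}

\title{Moderation Windows and the Size of Online Communities:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Dwork, Hays, Kleinberg and Raghavan on window-based content moderation. In their model, users on a line participate when they like a large enough fraction of the other participants, and a platform admits the users whose speech lies in an interval, or window. If the smallest participation threshold $\theta$ exceeds $1/2$, some window keeps a $2\theta-1$ fraction of the size of the largest compatible community, in whatever order users act. For an initially empty platform and a worst-case order, this bound is tight up to an additive constant, and when $\theta\le 1/2$ there are populations with arbitrarily large compatible communities in which every window keeps only a bounded number of users. The original proof of the last statement is a long case analysis. We derive it in a few lines from the tightness example. We also give a short proof of its stronger form, in which all users have the same threshold $\theta\in(0,1/2]$.
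\end{abstract}

\section{Introduction}

A platform can decide who may speak, but it cannot decide who stays. Each arrival or departure changes what everyone else reads, so a moderation rule affects many users whom it never bans. How large a community can a simple rule hold together?

Dwork, Hays, Kleinberg and Raghavan~\cite{dhkr} answered this question for rules that permit one interval of speech. Their answer depends on $\tmin$, the smallest fraction of agreeable content that any user demands. When $\tmin>1/2$, a suitable interval secures a $2\tmin-1$ fraction of the size of the largest group whose members would be content together, and no larger fraction can be guaranteed. When $\tmin\le1/2$, no positive fraction can be guaranteed. Nearly all the difficulty of their proof lies in this last claim, which requires an order of user decisions that defeats each interval while giving every user infinitely many turns.

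\paragraph{The present work: one example for both regimes.}
We prove the whole theorem using a single family of examples, in which two camps of users face each other across the origin. The key observation is that a member of one of two equal camps who likes the whole opposite camp likes \emph{strictly more} than half of the other users. The example for thresholds just above $1/2$ therefore already has a large compatible community and keeps at most two users. It also contains a user who likes everybody, whose threshold can be lowered at will. This settles every $\tmin\le1/2$.

The examples in~\cite{dhkr} have a further property that their theorem does not state: all thresholds are equal. We recover this too, with one construction for all $\theta\in(0,1/2]$. Section~\ref{sec:model} gives the model, Section~\ref{sec:main} the theorem, and Section~\ref{sec:equal} the version with equal low thresholds. All proofs appear in full in Appendix~\ref{sec:proofs} and use no outside results.

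\paragraph{Related work.}
The model, which extends Schelling's bounded neighborhood model~\cite{schelling}, and the theorem are due to Dwork et al.~\cite[Theorem 3.2]{dhkr}. Theirs is the only earlier proof we know of, and we borrow three ideas from it. Our lower bound is their argument, with the counting shortened. For $\tmin>1/2$, they also use opposing stacks of identical users and let the extremes join first. We make all stacks exactly equal, which removes their estimates on stack sizes. Finally, they introduced \emph{spoilers}, users who join, drive others away and then leave.

For low thresholds, their proof treats $\theta\le1/3$ and $1/3<\theta\le1/2$ with different constructions, the second of which has two kinds of spoiler. Each is analyzed in subcases according to how many spoilers the ends of the window admit. By contrast, we need no spoilers for the theorem as stated. For equal thresholds we use one kind, and a single block of them clears an entire side of the window.

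The graphs of users who like each other are the max point-tolerance graphs of Catanzaro et al.~\cite{mpt}. The search for a window below amounts to finding a maximum clique in such a graph, which was already known to take polynomial time.

\section{A Model of Participation and Moderation}\label{sec:model}

We use the threshold formulation of the model in~\cite{dhkr}.

\paragraph{Users.}
A \emph{population} $P$ consists of $n\ge1$ users and a set $\mathcal S_0$ of initial adopters. User $i$ has a speech point $p_i\in\mathbb R$, an interval $[l_i,r_i]$ containing $p_i$, and a threshold $\theta_i\in[0,1]$. Write $\tmin=\min_i\theta_i$. User $i$ \emph{likes} user $j$ if $p_j\in[l_i,r_i]$, and \emph{dislikes} $j$ otherwise. Our examples use half-lines as intervals, but these may be cut off beyond the last speech point.

\paragraph{Compatibility.}
Given a set $\mathcal S$, user $i$ is \emph{willing} if they like at least $\theta_i|\mathcal S\setminus\{i\}|$ members of $\mathcal S\setminus\{i\}$. The set is \emph{compatible} if all its members are willing. The largest size of a compatible set is $\sopt(P)$.

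\paragraph{Windows and switching.}
A \emph{window} is a closed interval $I$, possibly unbounded. It \emph{admits} the users with $p_i\in I$ and bans the rest. The platform starts with the admitted members of $\mathcal S_0$, and users then take turns in a \emph{switching order} $\sigma$. On their turn, an admitted user joins or stays if willing with respect to those present, and otherwise leaves or stays off. Orders must be \emph{starvation-free}: every user has infinitely many turns. Turns of banned users have no effect, so we omit them.

\paragraph{Platform size.}
If $\mathcal W_t$ is the set present after $t$ turns, the size that $I$ guarantees is
\[
s(P,I)=\min_\sigma\ \liminf_{t\to\infty}|\mathcal W_t|.
\]
A set of admitted users is \emph{stable} if no turn changes it. If finitely many turns lead to a stable set $\mathcal S$, then $s(P,I)\le|\mathcal S|$.

\section{How large a community can a window guarantee?}\label{sec:main}

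We state the theorem of Dwork et al.\ with explicit constants. The parameter $h$ records that the examples contain arbitrarily large compatible communities.

\begin{restatable}{theorem}{mainthm}\label{thm:main}
Let $h\ge1$ be any integer.
\begin{enumerate}
\item[(a)] For every population $P$ with $\tmin>1/2$, one can find in $O(n^3)$ time a window $I$ with
\[ s(P,I)\ge(2\tmin-1)\,\sopt(P). \]
\item[(b)] For every $\theta\in(1/2,1]$, there is a population $P$ with all thresholds equal to $\theta$, $\mathcal S_0=\varnothing$, $n<4h$ and $\sopt(P)\ge2h$, in which every window $I$ has
\[ s(P,I)<(2\theta-1)\,\sopt(P)+3. \]
\item[(c)] For every $\theta\in[0,1/2]$, there is a population $P$ with $\tmin=\theta$, $\mathcal S_0=\varnothing$ and $n=\sopt(P)=2h$, in which every window $I$ has $s(P,I)\le2$.
\end{enumerate}
\end{restatable}

Part (a) comes from trimming a $1-\tmin$ fraction off each end of a largest compatible set. Those who remain like all the speech in the range they span, so they never leave.

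Parts (b) and (c) use the \emph{two-camp population} $C(q,J)$ of Figure~\ref{fig:camps}. It has $\mathcal S_0=\varnothing$ and a \emph{stack} of $q$ users at each of the points $\pm1,\dots,\pm J$. A user at $x$ has interval
\begin{equation}\label{eq:camp}
[x,\infty)\ \text{ if }x<0,\qquad\qquad(-\infty,x]\ \text{ if }x>0.
\end{equation}
Thus a user likes everyone except those farther from the origin on their own side.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[yscale=0.4]
\draw[<->] (-4,0)--(4,0);
\foreach \x in {-3,...,3}{\draw (\x,0.2)--(\x,-0.2) node[below]{$\x$};}
\foreach \x/\y in {-3/6,-2/5,-1/4}{
  \draw[->] (\x,\y)--(4,\y) node[right]{$\times q$};
  \node[circle,fill,inner sep=2pt] at (\x,\y){};}
\foreach \x/\y in {1/3,2/2,3/1}{
  \draw[->] (\x,\y)--(-4,\y) node[left]{$\times q$};
  \node[circle,fill,inner sep=2pt] at (\x,\y){};}
\end{tikzpicture}
\caption{The population $C(q,3)$. Dots are speech points and rays are intervals.}
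\label{fig:camps}
\end{figure}

\begin{restatable}{lemma}{campslem}\label{lem:camps}
If all thresholds in $P=C(q,J)$ exceed $1/2$, then $s(P,I)\le2q$ for every window $I$.
\end{restatable}

The reason is that once the outermost admitted stacks have joined, nobody else likes more than half of the platform. Part (b) takes $q$ just large enough to make $2h$ users compatible, and part (c) takes $q=1$.

\section{What if all users share a low threshold?}\label{sec:equal}

In our example for part (c), only one user has a low threshold. The next result shows that windows also fail when everyone does. It necessarily excludes $\theta=0$, where every admitted user joins.

\begin{restatable}{theorem}{equalthm}\label{thm:equal}
Let $\theta\in(0,1/2]$, let $M=\lceil1/\theta\rceil$, and let $h\ge1$ be an integer. There is a population $P$ with all thresholds equal to $\theta$, $\mathcal S_0=\varnothing$, $n=2hM$ and $\sopt(P)\ge2h$, in which every window $I$ has $s(P,I)\le3M/\theta$.
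\end{restatable}

Here the two extremes no longer keep the others out, since liking half of the platform is enough to join. We therefore fill the gaps in the two camps with spoilers, who like only the users between themselves and the origin.

For example, take $\theta=1/2$ and the window $[-6,6]$, with camp members at the nonzero even integers and spoilers at the odd ones. The platform can cycle as follows:
\[
\{-6,6\}\ \to\ \{-6,2,4,6\}\ \to\ \{-6,2,4,5,6\}\ \to\ \{-6,5,6\}\ \to\ \{-6,6\}.
\]
Users $2$ and $4$ attract the spoiler $5$, who drives them off and then has no reason to stay. In a wider window, we use the moment when only the extremes and the spoilers are present to give other users a turn, which they decline.

\section{Conclusion and extensions}

All three parts of the theorem follow from trimming a compatible set and from one two-camp example. Equal low thresholds require one additional cycle. Our proofs leave two questions open.

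\paragraph{The constant.}
The bound in Theorem~\ref{thm:equal} is $O(1/\theta^2)$. We have not determined the best dependence on $\theta$.

\paragraph{Initial adopters.}
The lower bound holds for every $\mathcal S_0$, while our examples, like those in~\cite{dhkr}, start from an empty platform. It would be interesting to have equally simple examples that work from every starting set.

\appendix
\section{Deferred Proofs}\label{sec:proofs}

\subsection{Proofs for Section~\ref{sec:main}}

\campslem*

\begin{proof}
On each side of the origin that has admitted users, let the outermost admitted stack take its turns. These users like every admitted user, so they join and never leave. Any other admitted user dislikes the $q$ users present on their own side and likes at most $q$ on the opposite side, so is unwilling. We have reached a stable set of at most $2q$ users.
\end{proof}

\mainthm*

\begin{proof}
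(a) Call an admitted user an \emph{anchor} if their interval contains the window. An anchor is always willing, so is present from their first turn onward. Hence $s(P,I)$ is at least the number of anchors of $I$.

Label a largest compatible set so that $p_1\le\dots\le p_k$, and put $m=\lfloor(1-\tmin)(k-1)\rfloor$. Since $\tmin>1/2$, we have $m+1\le k-m$. Each member $i$ dislikes at most $m$ members. So $l_i\le p_{m+1}$, as otherwise $i$ would dislike $1,\dots,m+1$, and likewise $r_i\ge p_{k-m}$. Users $m+1,\dots,k-m$ are therefore anchors of $[p_{m+1},p_{k-m}]$, and there are $k-2m\ge(2\tmin-1)k$ of them. To find a window with at least this many anchors, try all $O(n^2)$ windows whose endpoints are speech points, counting the anchors of each in $O(n)$ time.

\medskip\noindent
(b) Put $q=\lceil\theta(2h-1)\rceil-h+1$, so that $1\le q\le h$. Let $P=C(q,\lceil h/q\rceil)$ with all thresholds $\theta$. Each side has at least $h$ and fewer than $2h$ users. Choose $h$ users from each side, including the stacks at $\pm1$. A chosen user likes the $h$ chosen users opposite and the innermost stack on their own side. This makes at least $h+q-1\ge\theta(2h-1)$ other chosen users, so $\sopt(P)\ge2h$. By Lemma~\ref{lem:camps}, every window has
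\[
s(P,I)\le2q<(2\theta-1)\,2h+4-2\theta<(2\theta-1)\,\sopt(P)+3.
\]

\medskip\noindent
(c) Take $C(1,h)$ with all thresholds $h/(2h-1)>1/2$. Each user likes at least $h$ of the $2h-1$ others, so the whole population is compatible. By Lemma~\ref{lem:camps}, every window has $s(P,I)\le2$. Now lower the threshold of the user at $-h$ to $\theta$. This user likes everybody and is always willing, so neither the compatible sets nor the dynamics change, and now $\tmin=\theta$.
\end{proof}

\subsection{Proof for Section~\ref{sec:equal}}

\equalthm*

\begin{proof}
Place one user at each nonzero integer in $[-hM,hM]$, and name users by their speech points. The multiples of $M$ are \emph{partisans}, with intervals given by~\eqref{eq:camp}. Every other user $x$ is a \emph{spoiler}, whose interval has endpoints $0$ and $x$. On their own side, all users like exactly those who are no farther from the origin. On the opposite side, partisans like everyone and spoilers like no one. Each partisan likes at least $h$ of the other $2h-1$ partisans, so $\sopt(P)\ge2h$. Fix a window.

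\medskip\noindent
\emph{Case 1: fewer than $3M$ users are admitted on some side}, say the negative side. Suppose $N>3M/\theta$ users are present. Then some are positive, and the smallest of these likes at most $3M-1<\theta(N-1)$ of the others, so is unwilling. Give turns to the admitted users cyclically, and whenever the size exceeds $3M/\theta$, insert a turn for this unwilling user. Each inserted turn restores the bound, so $s(P,I)\le3M/\theta$.

\medskip\noindent
\emph{Case 2: at least $3M$ users are admitted on each side.} Let $a\le-3M$ and $b\ge3M$ be the outermost admitted partisans. They like each other; let them join. Let $B=\{b-M+1,\dots,b-1\}$ be the block of spoilers just before $b$, all of whom lie beyond $2M$. Starting from $\{a,b\}$, give turns as follows.
\begin{enumerate}
\item \emph{Users $M$ and $2M$, then $B$ in increasing order.} The two partisans like $a$ and dislike only $b$. Each spoiler likes $M$ and $2M$ and dislikes only $a$ and $b$. Since $\theta\le1/2$, all of them join.
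\item \emph{The partisans $M,2M,\dots,b-M$ in increasing order, then all admitted negative spoilers.} Each in turn likes nobody else present except possibly $a$, while the $M+1>1/\theta$ users of $B\cup\{a,b\}$ are all present. So each leaves or stays off.
\item \emph{The block $B$ in increasing order.} Each in turn likes nobody else present, and leaves.
\item \emph{Users $a$ and $b$.} Only these two remain, and they stay.
\end{enumerate}
This round returns the platform to $\{a,b\}$. It gives a turn to every admitted positive partisan and every admitted negative spoiler. The mirror-image round, with the two sides exchanged, does the same for negative partisans and positive spoilers. Alternating the two rounds forever is therefore starvation-free, and $s(P,I)\le2$.
\end{proof}

In both cases the platform never holds more than $3M/\theta+1$ users, since the peak in Case 2 is $M+3$. So these orders keep it small at all times, and not only infinitely often.

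\end{document}
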